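# The price of calibration for a Bayesian "sandwich" estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed design and $r\ge4$ observations at each covariate value, the Bayesian sandwich estimator of Szpiro, Rice and Lumley exceeds the variance of least squares, on average, by the factor $(r-1)/(r-3)$. We show that almost all of this excess is the price of frequentist validity. Take Normal errors, a flat prior on the cell means and any prior on the variances. If the credible intervals for the cell means are confidence intervals at every level, then the expected posterior variance of every regression coefficient is at least 96% of theirs, at every parameter value. For $r=2$ or $3$ it is infinite. If the intervals for a coefficient are also valid, their expected width exceeds the known-variance width by a factor bounded away from one, however many cells there are. Averaged, worst-case versions hold for arbitrary priors. Frequentist intervals avoid the loss asymptotically, and so does a prior that need only be asymptotically valid for low-leverage coefficients.

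## 1. Introduction

The Huber–White sandwich estimator gives large sample inference for a linear trend without assuming linearity or homoscedasticity [Huber (1967); White (1980)]. For a fixed design and a nonlinear mean it is conservative, because it counts lack of fit as noise. Szpiro, Rice and Lumley (2010), hereafter SRL, removed this bias by Bayesian means. They give each value of a discrete covariate, or *cell*, its own mean and variance. Their Theorem 2 shows that the posterior covariance of the trend is a sandwich whose "meat" contains the within-cell sums of squares, divided by $n_k-3$. It requires $n_k\ge4$ observations in each cell.

This divisor introduces a second bias, which does not shrink as cells are added. With four observations at each of a thousand covariate values, the expected posterior variance is three times the sampling variance. With duplicates or triplicates it is infinite. The same factor appears in Bayesian evaluations of measurement uncertainty [Kacker and Jones (2003)]. A natural remedy is a better prior for the variances, such as an informative prior [O'Hagan and Cox (2023)] or a hierarchical one [Smyth (2004)]. SRL themselves suggest sharing information between neighboring covariate values to improve small-sample behavior.

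The SRL posterior does have a property that we might wish to keep. Its marginals are Behrens–Fisher distributions. Taraldsen (2026), settling a conjecture of Robinson (1976), proved that under Normal sampling the resulting intervals have at least nominal coverage, for every linear combination of means and all variances. We ask how much of the excess variance can be removed while keeping this property, even just for the cell means.

With a flat prior on the means and at least four observations per cell, the answer is at most 4% of the posterior variance. This holds even if the prior is built around the true variances. We also show that credible intervals with this property are too wide by a constant factor, whereas frequentist intervals can be valid for all linear combinations and asymptotically efficient for those of low leverage. The loss therefore comes from deriving all the intervals from one probability distribution.

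The closest lower bounds we know are those of Wang and Liu (2026). They prove optimality of the Hsu–Scheffé interval for one difference of two means, within classes of inferential models. Our bounds concern a joint distribution and persist as the number of cells grows. Conflicts between joint distributions and confidence statements are well known for nonlinear functions of a Normal mean [Stein (1959); see also Balch, Martin and Ferson (2019)], but all our targets are linear. Finocchio and Schmidt-Hieber (2019) prove posterior inconsistency for a common variance under a class of product priors on the means. We allow any dependence in the prior and constrain only its coverage.

Section 2 gives the notation and Section 3 the main lower bounds. Section 4 treats arbitrary priors and constructs two procedures that escape the bounds. Section 5 gives numerical values and Section 6 is a discussion. All proofs are in the Supplement that follows.

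## 2. Notation and definitions

### 2.1. Target of inference

The covariate takes $K$ values. Cell $k$ has $n_k\ge2$ observations from $N(\phi_k,\sigma_k^2)$, with $\sigma_k>0$, and all observations are independent. Our lower bounds apply a fortiori to procedures that must also be valid for other error distributions. Let $\bar y_k$ and $S_k$ be the mean and the centered sum of squares in cell $k$, and put
$$v_k=\sigma_k^2/n_k,\qquad s_k^2=S_k/\{n_k(n_k-1)\}.$$

For a full-rank design matrix $X$ with rows constant within cells, the linear trend is $\beta=(X^tX)^{-1}X^tE(Y)$. Each coefficient has the form $c^t\phi$ for a nonzero $c\in\mathbb R^K$, which we call a *target*. Its least-squares estimate is $c^t\bar y$. The sampling variance and the *leverage* are
$$V(c)=\sum_kc_k^2v_k,\qquad h(c)=\max_kc_k^2\Big/\sum_kc_k^2 .$$
The cell means correspond to the unit vectors $e_k$. Write $z_\alpha$ for the upper $\alpha$ quantile of $|Z|$, where $Z\sim N(0,1)$. If the variances were known, we would report $c^t\bar y\pm z_\alpha V(c)^{1/2}$.

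### 2.2. Bayesian inference

A *flat-mean prior* has the form $d\phi\,G(d\sigma)$, where $G$ is any measure on $(0,\infty)^K$ that gives a proper posterior. It may be improper, hierarchical or spline-based, and it may depend on $X$.

Tildes denote posterior draws. Unconditional expectations are over both the data, at fixed $(\phi,\sigma)$, and the draw. Under a flat-mean prior the posterior of $\tilde v$ depends only on $s=(s_1,\dots,s_K)$. Given $\tilde v$ and the data, the components of $\Delta=\tilde\phi-\bar y$ are independent $N(0,\tilde v_k)$. The posterior covariance of $\beta$ is therefore
$$(X^tX)^{-1}(X^t\Sigma X)(X^tX)^{-1},$$
where $\Sigma$ is diagonal, with entry $\Sigma_k=E(\tilde\sigma_k^2\mid Y)$ for observations in cell $k$. By the posterior variance of $c^t\phi$ we mean $E\{(c^t\Delta)^2\mid Y\}$, which may be infinite. The SRL prior has density $\prod_k\sigma_k^{-2}$ for the variances and gives
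$$\Sigma_k=\frac{S_k}{n_k-3},\qquad E\,\Sigma_k=\frac{n_k-1}{n_k-3}\,\sigma_k^2. \tag{1}$$

Let $q_\alpha(c)$ be the smallest $q$ with $P(|c^t\Delta|\le q\mid Y)\ge1-\alpha$, so that $c^t\bar y\pm q_\alpha(c)$ is the central credible interval. The prior is *calibrated for $c$* if this interval covers $c^t\phi$ with probability at least $1-\alpha$, for all $\alpha\in(0,1)$ and all $(\phi,\sigma)$. It is *calibrated for the cell means* if this holds for $e_1,\dots,e_K$, and *fully calibrated* if it holds for all $c$. Taraldsen's theorem says that the SRL prior is fully calibrated.

## 3. Flat priors for the mean

For an integer $r\ge2$, define
$$\rho(r)=\frac{2}{r-1}\,\frac{\Gamma(r/2)^2}{\Gamma((r-1)/2)^2}\Big(1+\frac1r\Big)\Big(1-\frac1{r^2}\Big)^{(r-1)/2}.$$
Put $\kappa(r)=\rho(r)(r-1)/(r-3)$ for $r\ge4$, and $\kappa(2)=\kappa(3)=\infty$. We use the convention $0\cdot\infty=0$. The Supplement shows that
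$$\rho(r)\ge\max(0.96,\;1-r^{-2}),\qquad r\ge4, \tag{2}$$
so $\kappa(r)>1$ for all $r$.

Our main result says that (1) is nearly optimal at every parameter value and exactly optimal in the worst case. It also says that the requirement of four observations per cell cannot be removed, even when only one coefficient is of interest.

**Theorem 1.** *Consider a flat-mean prior.*

*(a) If it is calibrated for the cell means, then $E\,\Sigma_k\ge\kappa(n_k)\sigma_k^2$ for every $k$ and every $(\phi,\sigma)$. Hence every target $c$ has expected posterior variance at least $\sum_k\kappa(n_k)c_k^2v_k$.*

*(b) If it is calibrated for the cell means and $n_k\ge4$, then*
$$\sup_\sigma\frac{E\,\Sigma_k}{\sigma_k^2}\ge\frac{n_k-1}{n_k-3}.$$

*(c) If it is calibrated for a single target $c$, and some cell has $c_k\neq0$ and $n_k\le3$, then the posterior variance of $c^t\phi$ has infinite expectation at every $(\phi,\sigma)$.*

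The reason is that the other cells cannot rule out a larger variance in cell $k$. The posterior for $\phi_k$ must then have tails about as heavy as Student's, and a joint distribution passes the resulting variance on to every linear combination. At each level the proof uses only a bounded increase in that one variance. For the 95% level and $n_k=4$, it multiplies $\sigma_k$ by less than $2.34$.

A large variance could come from remote tails that have no effect on the usual intervals. The next theorem shows that the intervals are affected too.

**Theorem 2.** *Let $n_k=r\ge2$ for all $k$, and consider a flat-mean prior that is calibrated for the cell means.*

*(a) For each $\alpha\in(0,1)$ there is $\delta>0$, depending only on $r$ and $\alpha$, such that if the prior is also calibrated for $c$, then at every $(\phi,\sigma)$*
$$E\,q_\alpha(c)\ge(1+\delta)\,z_\alpha V(c)^{1/2}.$$

*(b) For every $c$ and every $(\phi,\sigma)$,*
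$$\frac{\{E\,q_{0.05}(c)^2\}^{1/2}}{z_{0.05}V(c)^{1/2}}\ \ge\ \begin{cases}2.15,& r=2,\\ 1.21,& r=3.\end{cases}$$

Neither theorem is asymptotic, and the constants do not depend on $K$ or on the leverage.

## 4. Extensions

### 4.1. Arbitrary priors

Call a *generalized posterior* any measurable rule that assigns to the data a point estimate $\hat\phi\in\mathbb R^K$ and a probability distribution for $\tilde\phi\in\mathbb R^K$. This includes posteriors that smooth the mean, fiducial distributions and bootstrap distributions. Now put $\Delta=\tilde\phi-\hat\phi$, and define $q_\alpha(c)$ and calibration as before, with intervals centered at $c^t\hat\phi$.

Such a rule can favor a particular mean function or direction. We therefore take the worst case over $\phi$ and average over targets. The bounds remain pointwise in $\sigma$.

**Theorem 3.** *Random targets below are drawn independently of the data and of $\tilde\phi$.*

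*(a) Suppose a generalized posterior is calibrated for the cell means. Fix $\sigma$ and $c$, and form $c^*$ by giving the entries of $c$ independent, equally likely signs. Then*
$$\sup_\phi E(c^{*t}\Delta)^2\ge\sum_k\kappa(n_k)c_k^2v_k .$$

*(b) Let $n_k=r\ge2$ for all $k$, and let $\alpha\in(0,1)$. There are $\delta>0$ and $K_0$, depending only on $r$ and $\alpha$, with the following property. If $K\ge K_0$, the generalized posterior is fully calibrated, and $c$ is uniform on the unit sphere, then at every $\sigma$ with equal entries*
$$\sup_\phi E\{q_\alpha(c)/V(c)^{1/2}\}\ge(1+\delta)z_\alpha .$$

Slopes in a model with an intercept have $\sum_kc_k=0$. The average of $(c^t\Delta)^2$ over such unit vectors is $(\|\Delta\|^2-K\bar\Delta^2)/(K-1)$, where $\bar\Delta$ is the mean of the $\Delta_k$. For balanced designs with a fixed common variance, the bound in (a) thus carries over to the average slope as $K\to\infty$, provided $E\bar\Delta^2\to0$ uniformly in $\phi$.

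### 4.2. Low-leverage targets

There are two ways to recover the known-variance width. We can give up a joint distribution, or we can give up coverage for targets of high leverage. Call a sequence of problems *regular* if $h(c)\to0$ and all $\sigma_k$ stay in a fixed compact subset of $(0,\infty)$.

**Theorem 4.** *Let $n_k=r\ge2$ for all $k$, with $r$ fixed.*

*(a) There are intervals centered at $c^t\bar y$ with coverage at least $1-\alpha$ for all $K$, $c$, $\alpha$ and $(\phi,\sigma)$, whose expected half-width for fixed $\alpha$ is at most $\{1+o(1)\}z_\alpha V(c)^{1/2}$ along regular sequences.*

*(b) For $K\ge2$, take the flat-mean prior under which the $v_k$ are independent with density*
$$p_K(v)\propto\big(v^{-2}+K^{-2/3}v^{-1}\big)\,1\{v\ge1/\log K\}. \tag{3}$$
*As $K\to\infty$, its credible intervals have coverage at least $1-\alpha-o(1)$, uniformly over all $\alpha$, all $(\phi,\sigma)$ and all $c$ with $h(c)\le K^{-3/4}$. Along regular sequences of such targets, $E\,q_\alpha(c)/V(c)^{1/2}\to z_\alpha$ for fixed $\alpha$. If $r\ge4$, the expected posterior variance along these sequences is at most $\{1+o(1)\}V(c)$.*

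Part (a) uses the device of Berger and Boos (1994). The coverage statement in (b) places no restriction on the variances, so one cell may supply almost all of $V(c)$. That statement is only asymptotic, but this is not how (3) escapes Theorem 1. Lemma 1 below tolerates vanishing coverage errors, so the restriction on leverage is what matters.

## 5. Numerical values

Table 1 compares the SRL prior with the bound of Theorem 1(a). With four observations per cell, no flat-mean prior calibrated for the cell means can lower the inflation from $3$ to $2.88$, for any coefficient at any parameter value.

**Table 1.** *Expected posterior variance divided by sampling variance, with $r$ observations per cell*

| $r$ | 2 or 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|
| SRL prior | $\infty$ | 3.000 | 2.000 | 1.667 | 1.286 | 1.118 |
| Lower bound $\kappa(r)$ | $\infty$ | 2.889 | 1.954 | 1.641 | 1.279 | 1.116 |
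| Ratio $\rho(r)$ | | 0.963 | 0.977 | 0.984 | 0.995 | 0.999 |

The factor $1+\delta$ in Theorem 3(b) cannot in general be raised to $\kappa(r)^{1/2}$. The multivariate $t_{r-1}$ distribution with center $\bar y$ and scale matrix $\operatorname{diag}(s_k^2)$ yields the conservative intervals of Banerjee (1961). For $r=4$ and $\alpha=0.05$ their limiting relative width is $1.62$, while $\kappa(4)^{1/2}\approx1.70$.

## 6. Discussion

The divisor $n_k-3$ looks like an accident of a default prior. Our results show that, for flat-mean priors, it is almost forced by asking the posterior to be valid for the cell means as well as for the trend. In a framework that reads all summaries from one posterior for the mean function, this is a natural request.

The bounds do not rule out gains from smoothing when coverage is required only for smooth variance functions. They identify what such gains cost. A flat-mean prior that improves on (1) by more than 4% must undercover some cell mean, at some level, when the variance of that cell is increased. Theorem 4(b) shows that an analyst who cares only about low-leverage coefficients can accept this cost and keep asymptotic robustness to arbitrary heteroscedasticity.

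We have not determined how much of the remaining 4% can be gained. Nor do we know the best constants for interval width. Those in Theorems 2(a) and 3(b) come from a compactness argument and are not explicit.

## Supplement: proofs of the theorems

For a cell of size $r$, write $\nu=r-1$ and let $U>0$ have $U^2\sim\chi^2_\nu/\nu$. Let $t_\alpha$ be the upper $\alpha$ quantile of $|Z|/U$, with $Z$ and $U$ independent. Then $\int_0^1t_\alpha^2\,d\alpha$ equals $(r-1)/(r-3)$ for $r\ge4$ and is infinite otherwise. Define
$$F(y)=P(|Z|\le y),\qquad \ell_a(y)=\int_0^ye^{-x^2/(2a^2)}dx=a\sqrt{\pi/2}\,F(y/a),\qquad \psi_a(x)=\ell_a(\sqrt x)^2 .$$
As $a\to\infty$, $\ell_a(y)$ increases to $y$. The function $\psi_a$ is bounded and increasing, and $\psi_a(x)\le x$. It is concave, because $\psi_a'(y^2)=\ell_a'(y)\cdot\ell_a(y)/y$ is a product of positive decreasing functions.

Under a flat-mean prior $q_\alpha(c)$ is independent of $\bar y$. Calibration for $c$ therefore says that
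$$E\,F\{q_\alpha(c)/V(c)^{1/2}\}\ge1-\alpha\quad\text{for all }\alpha\text{ and }\sigma. \tag{4}$$

### S.1. A bound for one cell

The first step below uses a least favorable null variance, in the manner of Lehmann and Stein (1948). Passing from the power of tests to the length of intervals goes back to Pratt (1961).

**Lemma 1.** *Fix $r$ and $\alpha$. For $j=1,2,\dots$, let $g_j=g_j(u,\omega_j)\ge0$ be measurable. Let $E_\lambda$ denote expectation when $u=\lambda U$ and $\omega_j$ is independent of $U$, with a law free of $\lambda$. Suppose that*
$$\liminf_jE_\lambda F(g_j/\lambda)\ge1-\alpha\quad\text{for every }\lambda>0.$$
*Then*
$$\liminf_jE_\lambda\ell_a(g_j)\ge E\,\ell_a(\lambda t_\alpha U),\qquad 0<\lambda<a. \tag{5}$$
*Moreover, with $\lambda_0^2=1+1/r$ and $a\ge2$,*
$$\liminf_jE_1\ell_a(g_j)^2\ge b_a(\alpha):=(1-r^{-2})^{\nu/2}\{E\,\ell_a(\lambda_0t_\alpha U)\}^2. \tag{6}$$

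*Proof.* Write $t=t_\alpha$, and define $\mu\in(\lambda,a)$ by
$$(t^2+\nu)/\mu^2=t^2/a^2+\nu/\lambda^2 .$$
Introduce a further independent observation $x$. Under $P_0$ let $(x,u)=(\mu Z,\mu U)$, and under $P_1$ let $(x,u)=(aZ,\lambda U)$. Up to an additive constant, $\log(dP_1/dP_0)$ is
$$\frac{x^2}{2}\Big(\frac1{\mu^2}-\frac1{a^2}\Big)-\frac{\nu u^2}{2}\Big(\frac1{\lambda^2}-\frac1{\mu^2}\Big)=\frac12\Big(\frac1{\mu^2}-\frac1{a^2}\Big)(x^2-t^2u^2).$$
So there is a constant $C>0$, free of $j$, such that $dP_1/dP_0\le C$ exactly on $A_0=\{|x|\le tu\}$. For $A_j=\{|x|\le g_j\}$, the Neyman–Pearson inequality gives
$$P_1(A_j)-P_1(A_0)\ge C\{P_0(A_j)-P_0(A_0)\}=C\{E_\mu F(g_j/\mu)-(1-\alpha)\}.$$
Since $P_1(A_j)=E_\lambda F(g_j/a)$ and $P_1(A_0)=E\,F(\lambda tU/a)$, this proves (5).

Let $\Lambda$ be the density of $\lambda_0U$ relative to that of $U$. By sufficiency it is the likelihood ratio for $\nu$ independent centered Normal variables, so
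$$E_1\Lambda^2=\{\lambda_0^2(2-\lambda_0^2)\}^{-\nu/2}=(1-r^{-2})^{-\nu/2}.$$
By Cauchy–Schwarz, $\{E_{\lambda_0}\ell_a(g_j)\}^2\le E_1\Lambda^2\cdot E_1\ell_a(g_j)^2$. Now (5) gives (6). ∎

We have $\rho(r)=(EU)^2\lambda_0^2(1-r^{-2})^{\nu/2}$. By monotone convergence, as $a\to\infty$,
$$b_a(\alpha)\uparrow\rho(r)t_\alpha^2,\qquad B_a:=\int_0^1b_a(\alpha)\,d\alpha\ \uparrow\ \kappa(r). \tag{7}$$

*Proof of (2).* Watson (1959) showed that $\Gamma(x+1)^2/\Gamma(x+\frac12)^2\ge x+\frac14$ for $x\ge0$. Hence $(EU)^2\ge1-1/(2\nu)$. For $\nu\ge2$, Bernoulli's inequality gives
$$\rho(r)\ge\Big(1+\frac1r\Big)\Big(1-\frac1{2\nu}\Big)\Big(1-\frac{\nu}{2r^2}\Big)=\Big(1+\frac1r\Big)\Big(1-\frac1r+\frac{\nu-2}{4\nu r^2}\Big)\ge1-\frac1{r^2}.$$
This is at least $0.96$ for $r\ge5$. Finally, $\rho(4)=\frac{10}{3\pi}(15/16)^{3/2}>0.963$. ∎

### S.2. Proof of Theorem 1

(a) Fix $\sigma$ and $k$, and take $r=n_k$. Apply Lemma 1 to the constant sequence
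$$u=s_k/\sqrt{v_k},\qquad\omega=(s_l)_{l\ne k},\qquad g=q_\alpha(e_k)/\sqrt{v_k}.$$
Its hypothesis is (4), applied with $\sigma_k$ replaced by $\lambda\sigma_k$. From (6) and (7),
$$E\,q_\alpha(e_k)^2\ge\rho(r)t_\alpha^2v_k. \tag{8}$$
Given the data, $|\Delta_k|$ has the law of $q_\alpha(e_k)$ with $\alpha$ uniform on $(0,1)$. Integrating (8) over $\alpha$ gives $E\Delta_k^2\ge\kappa(r)v_k$. This proves (a), since $E(\Delta_k^2\mid Y)=\Sigma_k/n_k$. Integrating (6) instead gives a bound needed later:
$$E\,\psi_a(\Delta_k^2/v_k)\ge B_a. \tag{9}$$

(b) Letting $a\to\infty$ in (5) gives $E_\lambda g\ge\lambda t_\alpha EU$ for every $\lambda>0$. Give $\eta=\lambda^{-2}$ a gamma distribution with shape $\varepsilon$. Given $(u,\omega)$, it is gamma with shape $x=\nu/2+\varepsilon$. Thus
$$E(\sqrt\eta\mid u,\omega)=\gamma_\varepsilon\,E(\eta\mid u,\omega)^{1/2},\qquad \gamma_\varepsilon=\frac{\Gamma(x+1/2)}{\sqrt x\,\Gamma(x)}.$$
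Under this mixture, Jensen's inequality gives
$$t_\alpha EU\le E(g\sqrt\eta)=\gamma_\varepsilon E\{g\,E(\eta\mid u,\omega)^{1/2}\}\le\gamma_\varepsilon\{E(g^2\eta)\}^{1/2}.$$
Square and integrate over $\alpha$. The average over $\lambda$ of $E_\lambda\Sigma_k/(\lambda\sigma_k)^2$ is then at least $(EU/\gamma_\varepsilon)^2(r-1)/(r-3)$. As $\varepsilon\to0$, $\gamma_\varepsilon\to EU$.

(c) Use the same $u$ and $\omega$, with $g=q_\alpha(c)/(|c_k|\sqrt{v_k})$. When $\sigma_k$ is replaced by $\lambda\sigma_k$, the sampling variance of $c^t\bar y$ is at least $\lambda^2c_k^2v_k$. So (4) again implies the hypothesis of Lemma 1. As in (a), $E(c^t\Delta)^2\ge\kappa(n_k)c_k^2v_k=\infty$. ∎

### S.3. Proof of Theorem 2

The next lemma says that a calibrated Normal scale mixture cannot be efficient at even one level unless it is standard Normal.

**Lemma 2.** *Let $W_j\ge0$ be random variables, and let $q_{j,u}$ be the upper $u$ quantile of $W_j$ given a $\sigma$-field $\mathcal F_j$. Suppose that $\liminf_jE\,F(q_{j,u})\ge1-u$ for every $u\in(0,1)$. Suppose also that $W_j\to R|Z|$ in distribution on $[0,\infty]$, where $R\in[0,\infty]$ is independent of $Z$ and $P(R=1)<1$. Then $\liminf_jE\,q_{j,\alpha}>z_\alpha$ for every $\alpha\in(0,1)$.*

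*Proof.* Write $z=z_\alpha$. If the conclusion fails, pass to a subsequence with $\lim E\,q_{j,\alpha}\le z$. The function
$$F(z)+F'(z)(y-z)-F(y),\qquad y\ge0,$$
is nonnegative. By strict concavity of $F$, it is bounded away from zero outside each neighborhood of $z$. Its expectation at $y=q_{j,\alpha}$ tends to zero, so $q_{j,\alpha}\to z$ in probability.

For $\varepsilon>0$ we have $P(W_j\le z+\varepsilon)\ge(1-\alpha)P(q_{j,\alpha}\le z+\varepsilon)$. The portmanteau theorem, followed by $\varepsilon\to0$, gives
$$E\,F(z/R)=P(R|Z|\le z)\ge F(z). \tag{10}$$

Next, $E\,F(W_j\wedge z)=\int_0^1E\,F(q_{j,u}\wedge z)\,du$. For $u<\alpha$ we have $q_{j,u}\wedge z\to z$ in probability. For $u>\alpha$ we have $q_{j,u}\le q_{j,\alpha}$, so $F(q_{j,u})-F(q_{j,u}\wedge z)\to0$ in mean. By Fatou's lemma,
$$E\,F(R|Z|\wedge z)\ge\int_0^1\min(1-u,1-\alpha)\,du=E\,F(|Z|\wedge z). \tag{11}$$

For $0<\theta<1$, let $T_\theta(p)=F\{\theta F^{-1}(p)\}$ on $[0,1]$. Its derivative at $p=F(y)$ is $\theta\exp\{(1-\theta^2)y^2/2\}$, so it is strictly increasing and strictly convex. By Jensen's inequality and (10),
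$$P(R|Z|\le\theta z)=E\,T_\theta\{F(z/R)\}\ge T_\theta\{E\,F(z/R)\}\ge F(\theta z).$$
Equality throughout would force $R=1$ almost surely. Hence $P(R|Z|>y)<P(|Z|>y)$ for all $y\in(0,z)$. Integrating against $F'(y)$ over $(0,z)$ contradicts (11). ∎

In both parts of the theorem, scale $c$ so that $V(c)=1$. Put $w_k=c_k^2v_k$ and $R^2=\sum_kc_k^2\tilde v_k$. Given the data, $c^t\Delta$ has the law of $RZ$.

(a) By (7), choose $a$ with $B_a>1$. Concavity of $\psi_a$, used twice, and (9) give
$$E\,\psi_a(R^2)\ge\sum_kw_kE\,\psi_a(\tilde v_k/v_k)\ge\sum_kw_kE\,\psi_a(\Delta_k^2/v_k)\ge B_a .$$
If no $\delta$ exists, there is a sequence of choices of $K$, prior, $c$ and $\sigma$ with $\limsup E\,q_\alpha(c)\le z_\alpha$. Along a subsequence, $R$ converges in distribution on $[0,\infty]$. The limit is not identically one, because $\psi_a$ is bounded and continuous there and $\psi_a(1)\le1<B_a$. By (4), Lemma 2 applies to $W_j=|c^t\Delta|$ and gives a contradiction.

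(b) We use the inequality
$$\frac1{P(|Z|>y)}\le\frac54+\frac{12y^2}{6-y^2},\qquad0\le y<\sqrt6. \tag{12}$$
Both sides are convex, the left side because the Normal tail is log-concave. It therefore suffices to cover the range by intervals on each of which a tangent to the right side exceeds the left side at both endpoints. The following table does this.

| Interval | Left side at endpoints, rounded up | Tangent point | Tangent at endpoints, rounded down |
|---|---|---|---|
| $[0,0.5]$ | 1, 1.621 | 0.25 | 1.12, 1.63 |
| $[0.5,1]$ | 1.621, 3.152 | 0.7 | 1.65, 3.31 |
| $[1,1.5]$ | 3.152, 7.485 | 1.2 | 3.37, 7.53 |
| $[1.5,1.8]$ | 7.485, 13.92 | 1.65 | 7.89, 14.53 |
| $[1.8,2.1]$ | 13.92, 27.99 | 1.9 | 14.58, 28.95 |
| $[2.1,2.45]$ | 27.99, 70.1 | 2.1 | 34.5, 76.3 |

With $H(d)=d/(2+5d/4)$, inequality (12) says that $P(\sqrt x\,|Z|>1)\ge H\{(x-1/6)_+\}$ for all $x>0$.

Condition on the data, and put $q=q_{0.05}(c)$ and $D=(R^2/q^2-1/6)_+$. Let $\mathcal E$ be the event of posterior probability $15/16$ on which $R$ takes its smallest values, with ties broken by independent randomization. There is $d\ge0$ with $D\le d$ on $\mathcal E$ and $D\ge d$ off $\mathcal E$. Hence
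$$\frac1{20}\ge E\{H(D)\mid Y\}\ge\frac{E(D1_{\mathcal E}\mid Y)+d/16}{2+5d/4}.$$
On clearing the denominator the terms in $d$ cancel, leaving $E(D1_{\mathcal E}\mid Y)\le1/10$. Thus
$$E(R^21_{\mathcal E}\mid Y)\le\Big(\frac1{10}+\frac{15}{96}\Big)q^2=\frac{41}{160}\,q^2 .$$

The event $\mathcal E$ is independent of the standard Normal variables $\Delta_k/\sqrt{\tilde v_k}$. Also, among events of probability $15/16$, the integral of $\Delta_k^2$ is smallest on the event where $|\Delta_k|$ is smallest. So
$$E(R^21_{\mathcal E}\mid Y)=\sum_kc_k^2E(\Delta_k^21_{\mathcal E}\mid Y)\ge\sum_kc_k^2\int_{1/16}^1q_\alpha(e_k)^2\,d\alpha .$$
Taking expectations and using (8),
$$E\,q^2\ge\frac{160}{41}\,\rho(r)\int_{1/16}^1t_\alpha^2\,d\alpha .$$

For $r=2$, $\rho=3\sqrt3/(2\pi)$ and the integral is $(2/\pi)\cot(\pi/32)-15/16$, so $Eq^2>17.83$. For $r=3$, $\rho=8\pi/27$ and the integral is $\log31-15/8$, so $Eq^2>5.66$. Taking square roots and dividing by $z_{0.05}<1.96$ gives the stated constants. ∎

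### S.4. Proof of Theorem 3

Fix $\sigma$. The data consist of $\bar y$ and the within-cell residuals, which are independent of $\bar y$. For $A>0$, let
$$\omega_A\sim N\{0,A^2I+\operatorname{diag}(v)\}$$
be independent of everything else. Write $E^A$ for expectation when the procedure receives $\omega_A$ in place of $\bar y$. At the fixed $\sigma$, $E^A$ is the average of the ordinary expectation over $\phi\sim N(0,A^2I)$. It is therefore at most the supremum over $\phi$.

Now let the true standard deviations be any $\sigma'$, with sampling variances $V'(c)$, and keep the law of $\omega_A$ unchanged. Let $\phi\sim N(0,A^2I)$ and $\epsilon=\bar y-\phi$. Given $\epsilon$, we have $\bar y\sim N(\epsilon,A^2I)$. By dominated convergence, the total variation distance $d_A(\sigma')$ between
$$(\bar y,\epsilon,\text{residuals})\quad\text{and}\quad(\omega_A,\epsilon,\text{residuals})$$
tends to zero as $A\to\infty$.

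Coverage is the event $|c^t(\bar y-\hat\phi)-c^t\epsilon|\le q_\alpha(c)$, which is determined by the first triple. Under the second triple, $c^t\epsilon$ is centered Normal and independent of the other two terms. Among intervals of a given length, the one centered at zero has the largest Normal probability. Hence, for every target for which the procedure is calibrated,
$$E^A_{\sigma'}F\{q_\alpha(c)/V'(c)^{1/2}\}\ge1-\alpha-d_A(\sigma'). \tag{13}$$
The error term does not depend on $c$ or $\alpha$.

Apply Lemma 1 along $A=1,2,\dots$, with $u=s_k/\sqrt{v_k}$ and $g=q_\alpha(e_k)/\sqrt{v_k}$. The auxiliary variable consists of $\omega_A$, the residuals of the other cells, and the direction of the residual vector in cell $k$. The hypothesis of the lemma follows from (13). Integrating (6) over $\alpha$ by Fatou's lemma gives, with $r=n_k$,
$$\liminf_{A\to\infty}E^A\psi_a(\Delta_k^2/v_k)\ge B_a. \tag{14}$$

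(a) By (14) and (7), $\liminf_AE^A\Delta_k^2\ge\kappa(n_k)v_k$. Averaging $(c^{*t}\Delta)^2$ over the signs gives $\sum_kc_k^2\Delta_k^2$, and the claim follows.

(b) Suppose the claim is false. After rescaling so that all $v_k=1$, there are $K_j\to\infty$ and fully calibrated procedures with $\limsup_j\sup_\phi E\,q_\alpha(c)\le z_\alpha$. Choose $a$ with $B_a>1$. Then choose $A_j$ so large that $d_{A_j}(\sigma)\le1/j$ and $E^{A_j}\psi_a(\Delta_k^2)\ge B_a-1/j$ for every $k\le K_j$.

Put $R_j^2=\|\Delta\|^2/K_j$. By concavity, $E^{A_j}\psi_a(R_j^2)\ge B_a-1/j$. Along a subsequence, $R_j$ therefore converges in distribution on $[0,\infty]$ to some $R$ with $P(R=1)<1$.

By rotational invariance, $W_j=|c^t\Delta|$ has the law of $R_j\sqrt{K_j}\,|c_1|$, with $c_1$ independent of $R_j$. So $W_j\to R|Z|$ in distribution. Let $\mathcal F_j$ be generated by $c$ and the input to the procedure. By (13), Lemma 2 applies and gives $\liminf_jE^{A_j}q_\alpha(c)>z_\alpha$. This is a contradiction. ∎

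### S.5. Proof of Theorem 4

Write $V=V(c)$, $h=h(c)$ and $s_k^2=v_kU_k^2$, where the $U_k$ are independent copies of $U$.

(a) Put $a_k=c_k^2v_k$, $y_k=c_k^2s_k^2$ and $\gamma=\alpha\min(1/2,h^{1/10})$. The variance of $\sum_ky_k$ is at most $2\|a\|^2$, so Chebyshev's inequality gives
$$P\Big(V-\sum_ky_k>2\gamma^{-1/2}\|a\|\Big)\le\gamma/2 .$$
Convexity of $x^{-1/8}$ gives
$$(\|y\|/\|a\|)^{-1/4}\le\sum_k(a_k^2/\|a\|^2)U_k^{-1/2}.$$
Let $C=E\,U^{-1/2}<\infty$ and $\eta=\{\gamma/(2C)\}^4$. By Markov's inequality, $P(\|y\|\le\eta\|a\|)\le\gamma/2$. The statistic
$$\bar V=\sum_ky_k+2\gamma^{-1/2}\eta^{-1}\|y\|$$
thus satisfies $P(\bar V<V)\le\gamma$. So $c^t\bar y\pm z_{\alpha-\gamma}\bar V^{1/2}$ has coverage at least $1-\alpha$.

Along regular sequences, $E\|y\|\le\sqrt3\,\|a\|=O(h^{1/2})V$ and $\gamma^{-1/2}\eta^{-1}=O(h^{-9/20})$. Hence $E\bar V/V\to1$. Since $\gamma\to0$, Jensen's inequality gives the bound on width.

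(b) Put $M=K^{2/3}$ and $f=1/\log K$, and scale $c$ so that $\sum_kc_k^2=1$. Without the indicator in (3), the posterior of $v_k$ would be a mixture of two inverse gamma laws, with weights in the ratio $M:s_k^2$. It is the law of
$$v_k^\circ=\frac{\nu s_k^2}{\chi_k+I_k\chi_k'},\qquad\chi_k\sim\chi^2_\nu,\quad\chi_k'\sim\chi^2_2,\quad I_k\sim\operatorname{Bernoulli}\Big(\frac{M}{M+s_k^2}\Big),$$
with all these variables independent given the data. The actual posterior conditions this law on $[f,\infty)$, which makes it stochastically larger. We may therefore couple the draws so that $\tilde v_k\ge\max(f,v_k^\circ)$. Put $\tilde V=\sum_kc_k^2\tilde v_k$ and $w_k=c_k^2v_k/V$.

*A lower bound for $\tilde V$.* To prove uniformity, take any sequence of $(\alpha,\phi,\sigma,c)$ with $h\le K^{-3/4}$. Let $\mathcal L=\emptyset$ if $V\le f$, and $\mathcal L=\{k:v_k>M\log K\}$ otherwise. Define
$$N=\prod_{k\in\mathcal L}U_k^{2w_k},\qquad N'=\prod_{k\in\mathcal L}(\chi_k/\nu)^{w_k}.$$
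We claim that
$$\tilde V/V\ge\{1-o_p(1)\}\,N/N'. \tag{15}$$
If $V\le f$, this holds because $\tilde V\ge f$. So assume $V>f$.

For $k\notin\mathcal L$, we have $w_k\le K^{-1/12}\log^2K\to0$ and $\tilde v_k/v_k\ge\nu U_k^2/(\chi_k+\chi_k')$. These lower bounds are independent and identically distributed with mean one. The weak law for weighted sums gives
$$\sum_{k\notin\mathcal L}w_k\tilde v_k/v_k\ge\sum_{k\notin\mathcal L}w_k-o_p(1).$$

For $k\in\mathcal L$, we have
$$\tilde v_k/v_k\ge(\nu U_k^2/\chi_k)(1+\chi_k'/\chi_k)^{-I_k},\qquad EI_k\le E(1+U^2\log K)^{-1}\to0 .$$
The variable $\log(1+\chi_k'/\chi_k)$ has finite mean and is independent of $I_k$. Hence $\sum_{\mathcal L}w_kI_k\log(1+\chi_k'/\chi_k)=o_p(1)$.

The inequality of arithmetic and geometric means now gives $\tilde V/V\ge\{1-o_p(1)\}N/N'-o_p(1)$. Since $E|\log(N/N')|\le2E|\log U^2|$, the last term can be absorbed, and (15) follows. This use of a weighted geometric mean is the idea behind Taraldsen's (2026) theorem.

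*Coverage.* Write $c^t(\bar y-\phi)=V^{1/2}Z$ and $c^t\Delta=\tilde V^{1/2}Z'$. Let $Q=Z^2/N$ and $Q'=Z'^2/N'$. Then $Q'$ has the same continuous law as $Q$ and is independent of the data. So $P(Q'\ge Q\mid Y)$ is uniform on $(0,1)$.

The density of $\log Z'^2$ is bounded by one, and hence so is that of $\log Q'$. By (15), for each $\varepsilon>0$,
$$P(\tilde VZ'^2\ge VZ^2\mid Y)\ge P(Q'\ge e^\varepsilon Q\mid Y)-o_p(1)\ge P(Q'\ge Q\mid Y)-\varepsilon-o_p(1).$$
The credible interval fails to cover only if the left side is at most $\alpha$. Since $\varepsilon$ is arbitrary, this has probability at most $\alpha+o(1)$.

*Width.* Along a regular sequence, $V$ is bounded above and away from zero, and $\mathcal L$ is eventually empty. So (15) gives $\tilde V/V\ge1-o_p(1)$.

For an upper bound, put $x_k=\max(s_k^2,\sqrt f)$. The posterior of $v_k$ has monotone likelihood ratio in $s_k^2$, so replacing $s_k^2$ by $x_k$ makes it stochastically larger. After this replacement,
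$$P(v_k^\circ<f\mid Y)\le P(\chi^2_{\nu+2}>\nu/\sqrt f)\to0 .$$
Conditioning on $[f,\infty)$ therefore multiplies nonnegative expectations by at most a deterministic factor $1+o(1)$.

For $D>0$, we have $\tilde V\wedge D\le\sum_k(c_k^2\tilde v_k\wedge D)$. Bound $y\wedge D$ by $y$ on the component $I_k=1$, and by $D^{3/5}y^{2/5}$ on the component $I_k=0$. This gives
$$E(\tilde V\wedge D\mid Y)\le\{1+o(1)\}(J_1+D^{3/5}J_2), \tag{16}$$
where
$$J_1=\sum_kc_k^2x_k,\qquad J_2=\frac{E\,U^{-4/5}}{M}\sum_k|c_k|^{4/5}x_k^{7/5}.$$
Here $EJ_1\le V+\sqrt f$ and $E\,U^{-4/5}<\infty$. Also $\sum_k|c_k|^{4/5}\le K^{3/5}$, so by Minkowski's inequality the $L^{5/2}$ norm of $J_2$ is $O(K^{-1/15})$.

Taking $D=2V$ in (16) gives $E\{(\tilde V/V)\wedge2\}\le1+o(1)$. With the lower bound, this shows that $\tilde V/V\to1$ in probability. Hence $q_\alpha(c)/V^{1/2}\to z_\alpha$ in probability.

Next take $D=C_\alpha(J_1+J_2^{5/2})$. For a large enough constant $C_\alpha$, (16) gives $P(\tilde V\ge D\mid Y)\le\alpha/2$, and so $q_\alpha(c)^2\le z_{\alpha/2}^2D$. Thus $q_\alpha(c)$ is bounded in $L^2$, and the convergence holds in mean.

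Finally, let $r\ge4$. The same comparison without truncation gives $E(\tilde v_k\mid Y)\le\{1+o(1)\}(x_k+3x_k^2/M)$. Hence $E\tilde V\le\{1+o(1)\}V$. ∎
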